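\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[ALM with Epstein--Zin utility]{Asset--liability management with Epstein--Zin utility:\\ a short verification and a corrected optimal strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the Epstein--Zin consumption--investment problem with a terminal liability, a Vasicek short rate and an unobserved market price of risk. Kuissi-Kamdem (arXiv:2511.02158) derives an explicit strategy for it from a coupled forward--backward equation. The proof of optimality treats the initial value of an auxiliary process as common to all strategies. If this is imposed as a constraint, the theorem holds, and we prove it under weaker assumptions from a single comparison for a geometric mean. If it is not imposed, the theorem is false: whenever its hypotheses hold, we construct a permissible strategy with strictly higher utility. The same comparison yields the true optimum, although the short rate is unbounded below.
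\end{abstract}

\maketitle

\section{Introduction}

An investor who must make a random payment at a future date has to fund both that payment and current consumption. This is a basic problem of asset--liability management. When the payment can be replicated, the martingale method of \cite{CH,KLS} deducts its price from initial wealth and leaves a single budget constraint.

Epstein--Zin preferences \cite{DE,EZ} give separate parameters to risk aversion and to intertemporal substitution. Without a liability, Schroder and Skiadas \cite{SS} described the optimal strategy in a complete market by one backward stochastic differential equation (BSDE). Incomplete markets are treated in \cite{FTZ,KSS,X}, and Matoussi and Xing \cite{MX} developed the dual problem. The verification theorems in these four papers need a lower bound, either on the short rate $r$ or on $r+\|\eta\|^2/(2\gamma)$, where $\eta$ is the market price of risk and $\gamma$ the risk aversion. They therefore do not cover the Vasicek model in general.

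When expected returns are unobserved, filtering reduces the problem to one with full information; see \cite{L}. Kuissi-Kamdem \cite{K} combines this with Epstein--Zin utility, a Vasicek rate and a liability. The main result, \cite[Thm.~3.10]{K}, asserts that an explicit strategy $(\widetilde c,\widetilde\pi)$ is optimal and gives its value. We know of no other proof of that result.

The present paper gives a short proof of the part of this assertion that is true, and corrects the rest. Permissibility in \cite{K} is defined through a process $Y$ whose BSDE contains the investor's wealth. The proof takes $Y_0$ to be the same for every strategy, but this does not follow from the definition. One may impose it as a constraint, drop it, or freeze $Y$ at the process belonging to $(\widetilde c,\widetilde\pi)$. We settle all three readings.

\begin{enumerate}
\item With the constraint imposed, every conclusion of \cite[Thm.~3.10]{K} holds (Theorem~\ref{thm:main}). We need an exponential moment of $\int_0^T\|\eta_t\|^2\dd t$ of order $1$ rather than at least $32$, and only a first moment of the deflated liability. The proof uses textbook stochastic calculus. It dispenses with the estimates and the decoupling in \cite[Apps.~A, B]{K}, and with the existence theorems of \cite{EPQ,X} invoked there.

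\item Under the other two readings the theorem is false, so it cannot be proved at that strength. Theorem~\ref{thm:loss} gives one strategy that is permissible under both and strictly better than $(\widetilde c,\widetilde\pi)$.

\item Theorem~\ref{thm:true} gives the optimal strategy and the value once the constraint is dropped.
\end{enumerate}

The closest earlier work is \cite{MX}. Up to a deterministic factor, our dual process is the stochastic differential dual of that paper, and Proposition~\ref{prop:ver}(a) is a form of its duality inequality. The form of the strategy in Theorem~\ref{thm:true} is known from \cite{MX,SS,X}. What we add is a direct proof of the inequality, which replaces the variational representations of \cite{MX} by a dynamic version of H\"older's inequality, and a bound on consumption that handles the Vasicek rate. Supersolution bounds on consumption in the Vasicek model appear in \cite{GHH}, for time-additive utility over an infinite horizon. The comparison and truncation arguments in Lemmas~\ref{lem:comp} and~\ref{lem:exist} are standard for monotone BSDEs (compare \cite[Prop.~2.2]{X}), and we include their proofs.

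Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} proves the two optimality theorems, and Section~\ref{sec:loss} constructs the better strategy. The two appendices are not needed for Theorem~\ref{thm:main}.

\section{Model and problem formulation}\label{sec:model}

\subsection{The financial market}
Fix $T>0$ and a Brownian motion $(W^1,W^2,W^3)$. The short rate and the stock satisfy
\[
\mathrm dr_t=\kappa_r(\mu_r-r_t)\dd t+\nu_1\dd W^1_t+\nu_2\dd W^2_t,\qquad
\mathrm dS_t/S_t=(r_t+\beta\sigma_tR_t)\dd t+\sigma_t\dd W^1_t .
\]
Here $\nu=\sigma_r(\rho_{rS},\sqrt{1-\rho_{rS}^2})^\top$ with $\sigma_r>0$ and $|\rho_{rS}|<1$, the volatility $\sigma$ is uniformly positive, and $R$ is an Ornstein--Uhlenbeck process. The investor can also trade a money market account and a bond. The bond has excess return $\phi_B\sigma_B(t)$ and volatility vector $\sigma_B(t)\nu/\sigma_r$, where $\sigma_B>0$ on $[0,T)$. Let $\Sigma_t$ be the matrix whose rows are the volatility vectors of the stock and the bond.

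\subsection{The partial information framework}
Only $r$ and $S$ are observed. From now on all processes are adapted to their augmented filtration $\mathbb F^{r,S}$, and $\E_t$ denotes conditional expectation given $\mathcal F^{r,S}_t$. The initial $\sigma$-field is trivial. The liability $K_T$ is $\mathcal F_T^{r,S}$-measurable and may have either sign.

\subsection{The Epstein--Zin utility maximisation problem}
Let $\delta>0$ and $\gamma>1$. As in \cite{K}, we assume that $\psi>1$ or $\gamma\psi=1$. Put
\[
p=1-\frac1\psi,\qquad \theta=\frac{1-\gamma}{p},\qquad a=1-\frac1\gamma,\qquad \lambda=\frac{\theta}{\gamma\psi}.
\]
If $\psi>1$, then $0<p<1$ and $\theta,\lambda<0$. If $\gamma\psi=1$, then $p<0$ and $\theta=\lambda=1$. In both cases
\begin{equation}\label{eq:par}
a=-\frac{\theta p}{\gamma},\qquad \lambda=\frac{\theta(1-p)}{\gamma}=-\frac{a}{\psi-1},\qquad (\gamma-1)(1-\lambda)=\lambda-\theta .
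\end{equation}

A consumption stream is a non-negative progressive process $c$, where $c_T$ is a lump sum. Its utility is $V^c=U^c/(1-\gamma)$, where
\begin{equation}\label{eq:EZ}
U^c_t=\E_t\Big[e^{-\delta\theta T}c_T^{1-\gamma}+\int_t^T\theta\delta e^{-\delta s}c_s^{p}\,(U^c_s)^{1-1/\theta}\dd s\Big].
\end{equation}
We write $c\in\mathcal C_a$ if \eqref{eq:EZ} has a unique strictly positive solution of class (D). This forces $c_T>0$. An investor with initial wealth $x$ and wealth process $X$ maximises $V_0^c$ subject to $c_T=X_T-K_T$, over one of the classes of strategies defined below.

\section{Main results}\label{sec:main}

\subsection{Reduction to the observable filtration}
We work in the filtered model in which \cite[Thm.~3.10]{K} is stated. With $I$ the two-dimensional innovation Brownian motion, it reads
\begin{align}
\mathrm dr_t&=\kappa_r(\mu_r-r_t)\dd t+\nu^\top\mathrm dI_t,\label{eq:r}\\
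\mathrm dX_t&=(r_tX_t+\pi_t^\top\eta_t-c_t)\dd t+\pi_t^\top\mathrm dI_t,\qquad X_0=x.\label{eq:X}
\end{align}
A \emph{strategy} is a pair $(c,\pi)$ for which \eqref{eq:X} is well defined. The amounts held in the stock and the bond are $\pi_t^\top\Sigma_t^{-1}$. The process $\eta$ is an affine function of the Kalman filter $\E_t[R_t]$, but the proofs use only that it is continuous and adapted.

As a standing hypothesis, every local martingale is a stochastic integral with respect to $I$. This is also needed in \cite{K}, to solve the BSDE that defines the portfolio. It holds, for example, when $\sigma$ is deterministic, since $I$ then generates $\mathbb F^{r,S}$.

We call the coefficients of $\mathrm dt$ and $\mathrm dI$ in an It\^o process its \emph{drift} and its \emph{diffusion coefficient}. The letter $C$ denotes a constant that may change from line to line. For a positive process $U$ of class (D), equation \eqref{eq:EZ} is equivalent to
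\begin{equation}\label{eq:EZloc}
U\text{ has drift }-\theta\delta e^{-\delta t}c_t^p\,U_t^{1-1/\theta},\qquad U_T=e^{-\delta\theta T}c_T^{1-\gamma}.
\end{equation}
To pass from \eqref{eq:EZloc} to \eqref{eq:EZ}, localise and use monotone convergence, the drift having a fixed sign.

Let $H=\mathcal E(-\int\eta^\top\mathrm dI)$ and $\xi_t=e^{-\int_0^tr_s\dd s}H_t$. Then \eqref{eq:X} is equivalent to
\begin{equation}\label{eq:defl}
\mathrm d(\xi_tX_t)=-\xi_tc_t\dd t+\xi_t(\pi_t-X_t\eta_t)^\top\mathrm dI_t,\qquad X_0=x.
\end{equation}
The deflated cost of a stream $c$ is $\Xi(c)=\xi_Tc_T+\int_0^T\xi_tc_t\dd t$.

\subsection{Solution to the constrained problem}
Set
\[
A_t=\frac{\delta^\psi}{\psi-1}+r_t+\frac{\|\eta_t\|^2}{2\gamma}-\frac{\delta\theta}{1-\gamma},\qquad
\widetilde\xi_t=e^{\int_0^tA_s\dd s}\xi_t .
\]
The processes $\alpha$ and $\varphi$ of \cite{K} are $\alpha_t=e^{-\int_0^tr_s\dd s}A_t$ and
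\[
\varphi_t=\exp\Big(\int_0^t\Big(-\frac{\delta^\psi\psi}{\psi-1}+\frac{\gamma-1}{2\gamma^2}\|\eta_s\|^2+\frac{\delta\theta}{1-\gamma}\Big)\mathrm ds+\frac1\gamma\int_0^t\eta_s^\top\mathrm dI_s\Big).
\]
With $\Psi_t=X_t+e^{\int_0^tr_s\dd s}Y_t$, the BSDE attached to a strategy in \cite[(3.6), (3.10)]{K} is
\begin{equation}\label{eq:Y}
\mathrm dY_t=-(\alpha_t\Psi_t-Z_t^\top\eta_t)\dd t+Z_t^\top\mathrm dI_t,\qquad Y_T=-K_Te^{-\int_0^Tr_s\dd s}.
\end{equation}
These dynamics say exactly that $HY$ has drift $-A\xi\Psi$. Since $\xi\Psi=\xi X+HY$, it follows from \eqref{eq:defl} that \eqref{eq:Y} is equivalent to
\begin{equation}\label{eq:Psi}
\widetilde\xi\,\Psi\text{ has drift }-\widetilde\xi c,\qquad \Psi_T=X_T-K_T.
\end{equation}

\begin{defi}\label{def:P}
A strategy is \emph{permissible}, written $(c,\pi)\in\mathcal P$, if \eqref{eq:Y} has a solution with $HY$ of class (D) such that
\[
\text{(i) } c\in\mathcal C_a\text{ and }c_T=\Psi_T;\qquad
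\text{(ii) }\Psi>0;\qquad
\text{(iii) }\Psi^{1-\gamma}\text{ is of class (D)}.
\]
\end{defi}

This is \cite[Def.~3.3]{K}, which names no space for $Y$. The condition on $HY$ serves only to exclude doubling strategies in Theorem~\ref{thm:true}. Theorems~\ref{thm:main} and~\ref{thm:loss} hold with or without it.

\begin{assum}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] $\E\big[\exp\big(\int_0^T\|\eta_t\|^2\dd t\big)\big]<\infty$.
\item[(ii)] $\E[\xi_T|K_T|]<\infty$ and $w:=x-\E[\xi_TK_T]>0$.
\end{itemize}
\end{assum}

The hypotheses of \cite[Thm.~3.10]{K} imply both conditions.

We first dispose of integrability. The Gaussian supremum $\Gamma=\sup_t|r_t|$ has all exponential moments. Let $\mathcal L=\bigcap_{1<s<1/a}L^s$. Then $\sup_tH_t^a\in\mathcal L$, because $\mathbb P(\sup_tH_t>h)\le1/h$. The inequalities of H\"older and Doob give
\begin{equation}\label{eq:L}
\zeta\in\mathcal L\quad\Longrightarrow\quad e^{C\Gamma}\zeta\in\mathcal L,\qquad \sup_t\E_t|\zeta|\in\mathcal L,\qquad e^{\int_0^T|A_t|\dd t}\zeta\in L^1 .
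\end{equation}
Only the last assertion uses Assumption~\ref{ass}(i). It holds because $\exp(\frac1{2\gamma}\int_0^T\|\eta_t\|^2\dd t)\in L^{2\gamma}$ and $a+\frac1{2\gamma}<1$.

Under Assumption~\ref{ass}(i), Novikov's criterion shows that
\[
M=\mathcal E\Big(-a\int\eta^\top\mathrm dI\Big)=H^a\exp\Big(\frac a{2\gamma}\int_0^\cdot\|\eta_s\|^2\dd s\Big)
\]
is a martingale. Comparing exponents gives
\begin{equation}\label{eq:id}
e^{-\delta\theta t/\gamma}\,\widetilde\xi_t^{\,a}=e^{-\lambda\delta^\psi t}M_t,\qquad \widetilde\xi_t\varphi_t=e^{-\delta^\psi t}M_t .
\end{equation}
Thus $\xi\varphi$ has drift $-(A+\delta^\psi)\xi\varphi$. Also $\xi\varphi\le Ce^{T\Gamma}H^a$, so $\sup_t\xi_t\varphi_t\in\mathcal L$. By \eqref{eq:L} the local martingale part of $\xi\varphi$ has an integrable supremum, and hence
\begin{equation}\label{eq:P}
P_t:=\E_t\Big[\xi_T\varphi_T+\delta^\psi\int_t^T\xi_s\varphi_s\dd s\Big]=\xi_t\varphi_t-\E_t\Big[\int_t^TA_s\xi_s\varphi_s\dd s\Big].
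\end{equation}
As $A\xi=H\alpha$, the following objects of \cite[Prop.~3.9]{K} are well defined:
\begin{equation}\label{eq:xt}
\widetilde x=\frac{w}{1-\E[\int_0^TH_s\alpha_s\varphi_s\dd s]}=\frac w{P_0}>0,\qquad
\widetilde Y_t=\frac1{H_t}\E_t\Big[-\xi_TK_T+\widetilde x\int_t^TH_s\alpha_s\varphi_s\dd s\Big].
\end{equation}
Let $\widetilde Z$ be the diffusion coefficient of $\widetilde Y$. The three readings in the introduction correspond to $\mathcal P$ and to the following two classes:
\begin{itemize}
\item $\mathcal P_0$, the strategies in $\mathcal P$ with $x+Y_0=\widetilde x$;
\item $\mathcal P_{\rm fix}$, the strategies that satisfy (i)--(iii) with $\widetilde Y$ in place of $Y$.
\end{itemize}

\begin{lemm}\label{lem:comp}
Let $F_t(v)$ be non-increasing in $v>0$. Let $N$ and $\overline N$ be positive It\^o processes such that $N$ has drift at least $-F_t(N_t)$ and $\overline N$ has drift at most $-F_t(\overline N_t)$. If $N$ is of class (D) and $N_T\le\overline N_T$, then $N\le\overline N$.
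\end{lemm}

\begin{proof}
The drift of $N-\overline N$ is non-negative on $\{N>\overline N\}$. By Tanaka's formula, $(N-\overline N)^+$ is a local submartingale. It is dominated by $N$ and vanishes at $T$, so it is zero.
\end{proof}

In particular, \eqref{eq:EZloc} has at most one positive solution of class (D).

For a positive continuous process $D$ with $D_0=1$, put
\[
\Lambda_t=e^{-\delta\theta t/\gamma}D_t^a,\qquad k_t(v)=\delta^\psi(\Lambda_t/v)^{1/\lambda}.
\]
A \emph{dual process for $D$} is a positive It\^o process $N$ of class (D) with drift $-\lambda k_t(N_t)N_t$ and $N_T=\Lambda_T$. The map $v\mapsto\lambda k_t(v)v$ is non-increasing in both parameter regimes. The next result is the whole verification argument.

\begin{prop}\label{prop:ver}
Let $N$ be a dual process for $D$.
\begin{itemize}
\item[(a)] Let $c\in\mathcal C_a$, and let $y$ be a positive It\^o process with drift $-Dc$ and $y_T=D_Tc_T$. Then $U^c\ge y^{1-\gamma}N^\gamma$.
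\item[(b)] Let $z>0$ and $k_t=k_t(N_t)$, and define
\[
y_t=\frac{z}{N_0}N_t\,e^{-(1-\lambda)\int_0^tk_s\dd s},\qquad c_t=\frac{k_ty_t}{D_t}\quad(t<T),\qquad c_T=\frac{y_T}{D_T}.
\]
Then $y$ has drift $-Dc$. If the process
\begin{equation}\label{eq:U}
U_t:=y_t^{1-\gamma}N_t^\gamma=(z/N_0)^{1-\gamma}N_t\,e^{(\lambda-\theta)\int_0^tk_s\dd s}
\end{equation}
is of class (D), then $c\in\mathcal C_a$ and $U^c=U$.
\end{itemize}
\end{prop}

\begin{proof}
Since $(1-p)/\lambda=\gamma/\theta$, for all $y,U>0$ we have
\begin{equation}\label{eq:key}
\delta e^{-\delta t}c^p\,U^{-1/\theta}=(D_tc/y)^p\;k_t\big(y^aU^{1/\gamma}\big)^{1-p}.
\end{equation}

(a) Consider the geometric mean $\overline N=y^a(U^c)^{1/\gamma}$. Its terminal value is $\Lambda_T$, whatever $c$ is. Write $\ell=Dc/y$ and $\bar k=k(\overline N)$. The geometric mean is concave, so the second-order term in It\^o's formula is non-positive. By \eqref{eq:EZloc}, \eqref{eq:key} and \eqref{eq:par}, the drift of $\overline N$ is therefore at most
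\[
\frac\theta\gamma\big(p\ell-\ell^p\bar k^{1-p}\big)\overline N\le-\frac\theta\gamma(1-p)\bar k\,\overline N=-\lambda\bar k\,\overline N .
\]
The inequality says that the convex function $\ell\mapsto\theta\ell^p$ lies above its tangent at $\bar k$. Lemma~\ref{lem:comp} gives $N\le\overline N$, which is the claim.

(b) By the product rule, $y$ has drift $-ky=-Dc$ and $U$ has drift $-\theta kU$. Since $y^aU^{1/\gamma}=N$, the right side of \eqref{eq:key} equals $k_t$. Also $U_T=e^{-\delta\theta T}c_T^{1-\gamma}$. Thus $U$ satisfies \eqref{eq:EZloc}.
\end{proof}

For $D=\widetilde\xi$ there is no equation to solve. The first identity in \eqref{eq:id} shows that $N=\Lambda$ is a dual process, with $k\equiv\delta^\psi$. Taking $y=\widetilde\xi\Psi$ in part (a), we obtain
\begin{equation}\label{eq:bound}
U^c_t\ge e^{-\delta\theta t}\Psi_t^{1-\gamma}
\end{equation}
whenever \eqref{eq:Psi} and conditions (i) and (ii) of Definition~\ref{def:P} hold.

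\begin{lemm}\label{lem:fin}
Let Assumption~\ref{ass}(ii) hold, and let $c\in\mathcal C_a$ satisfy $\E[\Xi(c)]=w$. Then there is a strategy $(c,\pi)$ whose wealth is given by
\begin{equation}\label{eq:fin}
\xi_tX_t=\E_t\Big[\xi_T(c_T+K_T)+\int_t^T\xi_sc_s\dd s\Big].
\end{equation}
If also Assumption~\ref{ass}(i) holds and $\Xi(c)\in\mathcal L$, then $(c,\pi)\in\mathcal P$, with
\begin{equation}\label{eq:finPsi}
\widetilde\xi_t\Psi_t=\E_t\Big[\widetilde\xi_Tc_T+\int_t^T\widetilde\xi_sc_s\dd s\Big].
\end{equation}
\end{lemm}

\begin{proof}
The process $X$ in \eqref{eq:fin} starts at $x$, and martingale representation gives a $\pi$ for which \eqref{eq:defl} holds. By \eqref{eq:L}, formula \eqref{eq:finPsi} defines a process $\Psi$ with
\[
0<\xi_t\Psi_t\le\E_t\big[e^{\int_0^T|A_s|\dd s}\,\Xi(c)\big].
\]
It satisfies \eqref{eq:Psi}, and $HY=\xi\Psi-\xi X$ is of class (D). Conditions (i) and (ii) are clear, and (iii) follows from \eqref{eq:bound}.
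\end{proof}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. The strategy
\[
\widetilde c_t=\delta^\psi\widetilde x\varphi_t\quad(t<T),\qquad \widetilde c_T=\widetilde x\varphi_T,\qquad
\widetilde\pi_t=-e^{\int_0^tr_s\dd s}\widetilde Z_t+\frac1\gamma\widetilde x\varphi_t\eta_t
\]
is permissible, with $Y=\widetilde Y$ and $\Psi=\widetilde x\varphi$. It is optimal in $\mathcal P_0$, and
\[
\max_{\mathcal P_0}V_0^c=V_0^{\widetilde c}=\frac1{1-\gamma}\left(\frac{x-\E\big[H_TK_Te^{-\int_0^Tr_s\dd s}\big]}{1-\E\big[\int_0^TH_s\alpha_s\varphi_s\dd s\big]}\right)^{1-\gamma}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:bound}, every permissible strategy satisfies $V_0^c\le(x+Y_0)^{1-\gamma}/(1-\gamma)$. On $\mathcal P_0$ the right side is $\widetilde x^{1-\gamma}/(1-\gamma)$.

Now apply Proposition~\ref{prop:ver}(b) with $D=\widetilde\xi$ and $z=\widetilde x$. By \eqref{eq:id}, $y_t=\widetilde xe^{-\delta^\psi t}M_t=\widetilde x\widetilde\xi_t\varphi_t$, so the resulting stream is $\widetilde c$. The process \eqref{eq:U} is
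\begin{equation}\label{eq:Ut}
\widetilde U_t=e^{-\delta\theta t}(\widetilde x\varphi_t)^{1-\gamma}=\widetilde x^{1-\gamma}e^{-\theta\delta^\psi t}M_t,
\end{equation}
which is of class (D). Hence $\widetilde c\in\mathcal C_a$ and $V_0^{\widetilde c}=\widetilde x^{1-\gamma}/(1-\gamma)$.

Finally, $\Xi(\widetilde c)\in\mathcal L$ and $\E[\Xi(\widetilde c)]=\widetilde xP_0=w$, so Lemma~\ref{lem:fin} applies. As $M$ is a martingale, \eqref{eq:finPsi} gives $\Psi=\widetilde x\varphi$, and the strategy lies in $\mathcal P_0$. By \eqref{eq:fin}, \eqref{eq:P} and \eqref{eq:xt}, we have $\xi\Psi-\xi X=H\widetilde Y$. Comparing diffusion coefficients in $X+e^{\int r}\widetilde Y=\widetilde x\varphi$ shows that $\pi=\widetilde\pi$.
\end{proof}

\begin{remark}
By \eqref{eq:Psi}, $\Psi$ is a wealth process financing $c$ in a fictitious market with short rate $r-A$. The condition $x+Y_0=\widetilde x$ is thus a second budget constraint, at prices the investor does not face. It enters the proof of \cite[Thm.~3.10]{K} through the equality written there as $M_0^{c,\pi}=M_0^{c^*,\pi^*}$.
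\end{remark}

\subsection{Solution to the optimisation problem}
We now drop the second constraint and use the true deflator $D=\xi$.

\begin{prop}\label{prop:dual}
There is a unique dual process $N$ for $\xi$. Both $\sup_t\Lambda_t$ and $\sup_tN_t$ belong to $\mathcal L$. If $\psi>1$, then $k_t(N_t)\le C(1+|r_t|)$.
\end{prop}

The proof is in Appendix~\ref{app:B}. Put $G=N/\Lambda$, and let $L_t=\xi_t^{-1}\E_t[\xi_TK_T]$ be the price of the liability. Let $Z^G$ and $\pi^K$ be the diffusion coefficients of $\log G$ and $L$.

Let $\mathcal B$ be the class of strategies such that $c\in\mathcal C_a$, $c_T=X_T-K_T$ and $(\xi X)^-$ is of class (D). It contains $\mathcal P$ and $\mathcal P_{\rm fix}$, because $\Psi>0$ means $\xi X>-HY$.

\begin{thm}\label{thm:true}
Let Assumption~\ref{ass}(ii) hold. Then
\[
\max_{\mathcal B}V_0^c=\frac{\big(x-\E[\xi_TK_T]\big)^{1-\gamma}}{1-\gamma}\,G_0^\gamma .
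\]
The maximum is attained by a strategy whose wealth $\widehat X$ satisfies, for $t<T$,
\[
\widehat c_t=\delta^\psi G_t^{-1/\lambda}(\widehat X_t-L_t),\qquad
\widehat\pi_t=\pi_t^K+(\widehat X_t-L_t)\Big(\frac{\eta_t}\gamma+Z^G_t\Big).
\]
If Assumption~\ref{ass}(i) also holds, this strategy lies in $\mathcal P$ and is therefore optimal in $\mathcal P$.
\end{thm}

\begin{proof}
Let $(c,\pi)\in\mathcal B$. The local martingale $\xi X+\int_0^\cdot\xi_sc_s\dd s$ has negative part of class (D), so it is a supermartingale. Hence $\E[\Xi(c)]\le w$. Proposition~\ref{prop:ver}(a), with $y_t=\E_t[\xi_Tc_T+\int_t^T\xi_sc_s\dd s]$, gives
\[
U_0^c\ge y_0^{1-\gamma}N_0^\gamma\ge w^{1-\gamma}G_0^\gamma .
\]

Conversely, let $y$, $\widehat c$ and $U$ be given by Proposition~\ref{prop:ver}(b) with $z=w$. Then $y\le CN$. If $\psi>1$, Proposition~\ref{prop:dual} gives $U+ky\le Ce^{C\Gamma}N$. If $\gamma\psi=1$, then $U$ and $ky$ are constant multiples of $N$ and $\Lambda$, respectively. In both cases $\sup_t(y_t+U_t+k_ty_t)\in\mathcal L$. It follows that $\widehat c\in\mathcal C_a$, $U_0^{\widehat c}=w^{1-\gamma}G_0^\gamma$, $\Xi(\widehat c)\in\mathcal L$ and
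\[
y_t=\E_t\Big[\xi_T\widehat c_T+\int_t^T\xi_s\widehat c_s\dd s\Big].
\]
In particular $\E[\Xi(\widehat c)]=w$. Lemma~\ref{lem:fin} finances $\widehat c$ with wealth $\widehat X=L+y/\xi$. The strategy lies in $\mathcal B$, and also in $\mathcal P$ under Assumption~\ref{ass}(i). Finally, $y/\xi$ is the product of $G\xi^{-1/\gamma}$ and a process of finite variation, which gives the formula for $\widehat\pi$.
\end{proof}

\section{Utility loss}\label{sec:loss}

We show that following $(\widetilde c,\widetilde\pi)$ always costs utility. A degenerate case shows why. If $r$ is constant and $\eta=0$, the Euler equation makes optimal consumption grow at rate $\psi(r-\delta)$. The stream $\widetilde c$ grows at rate $\psi(\delta-\delta^\psi)/(\psi-1)$, which does not involve $r$. The difference is $\psi A$, so the investor saves too little when $A>0$. The proof below exploits this in the actual model.

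\begin{thm}\label{thm:loss}
Let Assumption~\ref{ass} hold. There is a strategy $(c',\pi')\in\mathcal P\cap\mathcal P_{\rm fix}$ with
\[
V_0^{c'}>V_0^{\widetilde c}=\frac{\widetilde x^{1-\gamma}}{1-\gamma}.
\]
Thus the optimality assertion and the value formula of \cite[Thm.~3.10]{K} both fail on $\mathcal P$ and on $\mathcal P_{\rm fix}$.
\end{thm}

\begin{proof}
\emph{Step 1: where to save.} The process $Q=P/(\xi\varphi)$ is positive and continuous. We claim that $\{Q<1\}$ has positive $\mathrm dt\otimes\mathrm d\mathbb P$-measure. Otherwise $Q\ge1$ everywhere. Fix $C$ with $A\ge r-C$. Then \eqref{eq:P} gives
\[
\E_t\Big[\frac1{T-t}\int_t^T(r_s-C)\xi_s\varphi_s\dd s\Big]\le0,\qquad t<T.
\]
As $t\uparrow T$, the average converges in $L^1$ to $\zeta=(r_T-C)\xi_T\varphi_T$, by \eqref{eq:L} and dominated convergence. Moreover $\E_t[\zeta]\to\zeta$, since martingales are continuous. So $r_T\le C$ almost surely. This is impossible for a non-degenerate Gaussian variable.

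\emph{Step 2: the strategy.} Define
\[
u=\tfrac12(1-Q^\psi)^+,\qquad J_t=e^{\delta^\psi\int_0^tu_s\dd s},\qquad
c'_t=J_t(1-u_tQ_t)\widetilde c_t\quad(t<T),\qquad c'_T=J_T\widetilde c_T .
\]
We have $0\le uQ\le\frac12$ and $1\le J\le C$, so $\frac12\widetilde c\le c'\le C\widetilde c$. Hence $\Xi(c')\in\mathcal L$ and $(c')^{1-\gamma}\le C\widetilde U$. Lemma~\ref{lem:exist}, with $\vartheta=\theta$, shows that $c'\in\mathcal C_a$.

The process $\widetilde xJP$ is of class (D). It starts at $w$, ends at $\xi_Tc_T'$, and has drift
\[
\widetilde xJ\delta^\psi(uP-\xi\varphi)=-\xi c'.
\]
So $\E[\Xi(c')]=w$, and Lemma~\ref{lem:fin} gives $(c',\pi')\in\mathcal P$ with wealth $X'=L+\widetilde xJP/\xi$. The wealth of $(\widetilde c,\widetilde\pi)$ is $L+\widetilde xP/\xi$, which is at most $X'$. Therefore $X'+e^{\int r}\widetilde Y\ge\widetilde x\varphi>0$. Since $\gamma>1$ and $\varphi^{1-\gamma}$ is of class (D), we also have $(c',\pi')\in\mathcal P_{\rm fix}$.

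\emph{Step 3: the gain.} Let $\overline U=J^{1-\gamma}\widetilde U$ and $F_t(v)=\theta\delta e^{-\delta t}(c_t')^pv^{1-1/\theta}$. By \eqref{eq:Ut}, $\overline U$ has drift $\theta\delta^\psi(pu-1)\overline U$, while $F(\overline U)=\theta\delta^\psi(1-uQ)^p\,\overline U$. The drift of $\overline U$ is thus $-F(\overline U)-\varepsilon$, where
\[
\varepsilon=(\gamma-1)\delta^\psi\,\overline U\Big(u-\int_0^{uQ}(1-z)^{-1/\psi}\dd z\Big).
\]
On $\{Q\ge1\}$ we have $\varepsilon=0$. On $\{Q<1\}$ we have $u>0$ and $1-u>Q^\psi$. There the integral is at most $uQ(1-u)^{-1/\psi}<u$, so $\varepsilon>0$.

The function $F_t$ is concave, and $b:=-F'(\overline U)=(1-\theta)\delta^\psi(1-uQ)^p$ is bounded. Hence $\Delta=\overline U-U^{c'}$ has drift
\[
F(U^{c'})-F(\overline U)-\varepsilon\le b\Delta-\varepsilon .
\]
As $\Delta$ is of class (D) and $\Delta_T=0$, localisation and Step~1 give
\[
\Delta_0\ge\E\Big[\int_0^Te^{-\int_0^tb_s\dd s}\varepsilon_t\dd t\Big]>0 .
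\]
So $U_0^{c'}<\widetilde x^{1-\gamma}$. Dividing by $1-\gamma<0$ completes the proof.
\end{proof}

\begin{remark}
The hypotheses of \cite[Thm.~3.10]{K} can be met, so this is a genuine counterexample. Take $K_T=0$ and $x>0$. For any given $q$, Jensen's inequality yields
\[
\E\big[e^{q\int_0^T\|\eta_t\|^2\dd t}\big]\le\sup_{t\le T}\E\big[e^{qT\|\eta_t\|^2}\big].
\]
This is finite for small $T$, because $\eta_t$ is Gaussian with locally bounded mean and variance.
\end{remark}

\appendix

\section{Existence for the recursive equations}\label{app:A}

\begin{lemm}\label{lem:exist}
Let $\zeta>0$ be integrable and $\mathcal F^{r,S}_T$-measurable, and let $b\ge0$ be progressive. Suppose that either $\vartheta<0$ and $\int_0^Tb_t\dd t<\infty$ almost surely, or $\vartheta=1$ and $\E[\int_0^Tb_t\dd t]<\infty$. Then there is a unique positive It\^o process $N$ of class (D) with drift $-\vartheta bN^{1-1/\vartheta}$ and $N_T=\zeta$. If $\vartheta<0$, then $N_t\le\E_t[\zeta]$.
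\end{lemm}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:comp}. For $\vartheta=1$, take $N_t=\E_t[\zeta+\int_t^Tb_s\dd s]$.

Let $\vartheta<0$ and $n=-1/\vartheta$, and put $q^j_t(v)=\min\{j,|\vartheta|b_t|v|^n\}$ for $j\in\mathbb N$. The map $v\mapsto vq^j_t(v)$ is non-decreasing and Lipschitz with constant $(1+n)j$. The equation
\[
N^j_t=\E_t\Big[\zeta-\int_t^Tq^j_s(N^j_s)N^j_s\dd s\Big]
\]
therefore has a solution, by contraction in the norm $\int_0^Te^{2(1+n)jt}\,\E|N_t|\dd t$. This solution is continuous and of class (D). By the product rule,
\begin{equation}\label{eq:Nj}
N^j_t=\E_t\Big[\zeta\exp\Big(-\int_t^Tq^j_s(N^j_s)\dd s\Big)\Big],
\end{equation}
so $0<N^j_t\le\E_t[\zeta]$. By Lemma~\ref{lem:comp}, $N^j$ decreases to a limit $N$.

Now $q^j_s(N^j_s)$ converges to $q_s:=|\vartheta|b_sN_s^n$. It is bounded by $|\vartheta|b_s\sup_t(\E_t[\zeta])^n$, which is almost surely integrable in $s$. Dominated convergence in \eqref{eq:Nj} gives
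\[
N_t=e^{\int_0^tq_s\dd s}\,\E_t\big[\zeta e^{-\int_0^Tq_s\dd s}\big].
\]
The right side is a continuous, strictly positive version of $N$. It is bounded by $\E_t[\zeta]$ and has drift $qN$, as required.
\end{proof}

\section{Proof of Proposition~\ref{prop:dual}}\label{app:B}

Since $\Lambda\le Ce^{T\Gamma}H^a$, we have $\sup_t\Lambda_t\in\mathcal L$. Lemma~\ref{lem:exist}, with $\vartheta=\lambda$, $b=\delta^\psi\Lambda^{1/\lambda}$ and $\zeta=\Lambda_T$, gives the unique dual process $N$. In both regimes $N_t\le C\,\E_t[\sup_s\Lambda_s]$, so $\sup_tN_t\in\mathcal L$ by \eqref{eq:L}.

Let $\psi>1$ and $n=-1/\lambda>0$. Put $g(z)=(1+z^2)^{1/(2n)}$ and $\overline N=C_1\Lambda g(r)$, where $C_1\ge1$. By \eqref{eq:r} and It\^o's formula, the drift of $\overline N$ divided by $\overline N$ is
\[
-\frac{\delta\theta}\gamma-ar-\frac a{2\gamma}\|\eta\|^2+\frac{g'(r)}{g(r)}\big(\kappa_r(\mu_r-r)-a\nu^\top\eta\big)+\frac{\sigma_r^2}2\frac{g''(r)}{g(r)} .
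\]
The functions $g'/g$ and $g''/g$ are bounded. Completing the square shows that the terms in $\eta$ together are bounded above. The whole expression is therefore at most $C_0\sqrt{1+r^2}$, with $C_0$ independent of $C_1$. On the other hand,
\[
-\lambda k(\overline N)=|\lambda|\delta^\psi C_1^n\sqrt{1+r^2}.
\]
For large $C_1$, the drift of $\overline N$ is thus at most $-\lambda k(\overline N)\overline N$. Since $\overline N_T\ge\Lambda_T$, Lemma~\ref{lem:comp} gives $N\le\overline N$. Hence $k_t(N_t)\le\delta^\psi C_1^n\sqrt{1+r_t^2}$. \qed

\end{document}
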